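\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\sign}{\operatorname{sign}}
\newtheorem{remark}[theorem]{Remark}

\title{A corrected error bound, with a short proof, for regularized
$\ell_1$ regression under outliers and noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We examine the main theorem of Flores and Brice\~no-Arias
(arXiv:1310.7637), an error bound for the $\ell_1\square\ell_2$, or Huber,
estimator with a fixed design. The theorem cannot be proved as stated,
because it is false: we give a counterexample with thirteen observations
and one outlier. We replace one of the two terms of the bound and prove
the resulting inequality in a few lines, without duality or
subdifferential calculus. The corrected inequality is attained. It
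implies the stated one with an additional factor $2$, and no smaller
factor is valid. The consequence for the breakdown point remains true,
with a better constant.
\end{abstract}

\section{Introduction}
This paper is concerned with the estimation of $f\in\RR^p$ in the linear
model
\begin{equation}\label{E:model}
y=Xf+z+e,
\end{equation}
where the design $X$ is a given $n\times p$ matrix of rank $p<n$, the
vector $z\in\RR^n$ is noise, and the sparse vector $e\in\RR^n$ contains
outliers of arbitrary size. We denote by $M$ the support of $e$, by $k$
its cardinality, and by $S$ its complement in $N=\{1,\ldots,n\}$.

Write $z=X\bar g+\bar b$ with $X^\top\bar b=0$. Then $f_n=f+\bar g$ is the
least squares fit to the outlier-free data $y-e$, and
\begin{equation}\label{E:centered}
y=Xf_n+\bar b+e.
\end{equation}
We compare two estimators with $f_n$. An $\ell_1$ estimator $f_1$ is a
minimizer of $g\mapsto\|y-Xg\|_1$. For $\sigma>0$, an
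$\ell_1\square\ell_2$ estimator $\hat g$ comes from a solution
$(\hat g,\hat b)$ to
\begin{equation}\label{P:main}
\underset{(g,b)\in\RR^p\times\RR^n}{\mathrm{minimize}}\quad
\psi(g,b):=\sigma\|y-Xg-b\|_1+\frac12\|b\|_2^2 .
\end{equation}
Eliminating $b$ identifies $\hat g$ with Huber's M-estimator \cite{Huber}.

The resistance of these estimators to outliers depends on the
\emph{leverage constants} of \cite{FB},
\begin{equation}\label{E:ck}
c_k=\min_{\substack{T\subset N\\ |T|=k}}\ \min_{g\neq0}\
\frac{\|Xg\|_{1,N\setminus T}}{\|Xg\|_1},
\qquad m(X)=\max\{k\geq0\mid c_k>1/2\},
\end{equation}
where a set in a subscript restricts a norm to those coordinates. The
breakdown point of the $\ell_1$ estimator for fixed designs was studied by
He, Jure\v{c}kov\'a, Koenker, and Portnoy \cite{He}, and that of a large
class of M-estimators, including Huber's, by Mizera and M\"uller
\cite{MM}. In signal recovery, Cand\`es and Tao \cite{CT} treated
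\eqref{E:model} with $z=0$ under a restricted isometry hypothesis, and
Cand\`es and Randall \cite{CR} added noise.

Flores and Brice\~no-Arias sought a quantitative result for every design.
Their main theorem \cite[Theorem~4.5]{FB} asserts that, if $k\leq m(X)$,
each solution to \eqref{P:main} satisfies
\begin{equation}\label{E:claimed}
(2c_k-1)\|X(\hat g-f_n)\|_1\leq
\|w\|_{1,S}+\frac{\|w\|_{2,S}^2}{\|w\|_{\infty,S}},
\qquad w=\bar b-\hat b .
\end{equation}
The same inequality, with $f_1$ in place of $\hat g$ and $w=\bar b$, is
asserted in \cite[Theorem~3.4(ii)]{FB}. Their argument combines an
$\ell_1$ error estimate, strong duality, and a lemma on the dual feasible
set. Flores returned to both estimators in \cite{Flores}. We have not
checked the statements of that article, and our comments concern \cite{FB}
only.

We do not prove \eqref{E:claimed}: we show that it is false, for both
estimators. What we prove, under the same hypotheses, is
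\begin{equation}\label{E:correct}
(2c_k-1)\|X(\hat g-f_n)\|_1\leq
\|w\|_{1,S}+\frac1\sigma\sum_{i\in S}\hat b_iw_i
\leq2\|w\|_{1,S}.
\end{equation}
The first inequality is obtained by evaluating $\psi$ along a single
segment, and it is an equality in our counterexamples. The bound by
$2\|w\|_{1,S}$ alone also follows from a known argument, credited in
Section~\ref{S:link}. We have not found the middle expression of
\eqref{E:correct}, or the failure of \eqref{E:claimed}, in earlier work.

The rest of the paper has four sections. Section~\ref{S:link} reviews what
sparse reconstruction already provides. Section~\ref{S:counter} contains
the counterexamples. In Section~\ref{S:main} we prove \eqref{E:correct} and
derive its consequences, and Section~\ref{S:conclusions} sums up. The
Appendix locates the error in \cite{FB}.

\subsection{Notation and preliminaries}
The rows of $X$ are $x_i^\top$. For $T\subset N$ we set
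$\langle u,v\rangle_T=\sum_{i\in T}u_iv_i$, and $v_T$ is the vector equal
to $v$ on $T$ and to zero elsewhere. Enlarging $T$ cannot increase the
quotient in \eqref{E:ck}, so $k\leq m(X)$ is equivalent to $c_k>1/2$. By
the definition of $c_k$, every $h\in\ran X$ satisfies
\begin{equation}\label{E:nsp}
\|h\|_{1,M}\leq(1-c_k)\|h\|_1,
\qquad
(2c_k-1)\|h\|_1\leq\|h\|_{1,S}-\|h\|_{1,M}.
\end{equation}

We record the classical optimality conditions for \eqref{P:main}; compare
\cite[Lemma~4.3(i)]{FB}. They serve for the counterexamples and for
Corollary~\ref{C:small}, and are not used in the proof of
\eqref{E:correct}.

\begin{lemma}\label{L:opt}
Let $(\hat g,\hat b)\in\RR^p\times\RR^n$ and $s=y-X\hat g-\hat b$. Then
$(\hat g,\hat b)$ solves \eqref{P:main} if and only if
\begin{equation}\label{E:opt}
X^\top\hat b=0,\qquad\|\hat b\|_\infty\leq\sigma,\qquad
(\forall i\in N)\quad\hat b_is_i=\sigma|s_i|.
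\end{equation}
In that case every solution $(g,b)$ has $b=\hat b$, and
$x_i^\top g=x_i^\top\hat g$ whenever $|\hat b_i|<\sigma$.
\end{lemma}

\begin{proof}
At a solution, the one-sided derivatives of $\psi$ in $b_i$ give
$\hat b_i=\sigma\sign(s_i)$ if $s_i\neq0$, and $|\hat b_i|\leq\sigma$ if
$s_i=0$. Moreover, $v=0$ minimizes
$\psi(\hat g-v,\hat b+Xv)=\sigma\|s\|_1+\frac12\|\hat b+Xv\|_2^2$, whence
$X^\top\hat b=0$. Conversely, \eqref{E:opt} gives, for every $(g,b)$,
\[
\psi(g,b)\geq\hat b^\top(y-Xg-b)+\frac12\|b\|_2^2
=\psi(\hat g,\hat b)+\frac12\|b-\hat b\|_2^2 .
\]
Thus $(\hat g,\hat b)$ is a solution. If $(g,b)$ is also one, then
$b=\hat b$ and the inequality is an equality. This forces
$y_i-x_i^\top g-\hat b_i=0=s_i$ whenever $|\hat b_i|<\sigma$.
\end{proof}

\section{Connections with the null space property}\label{S:link}
In compressed sensing, \eqref{E:nsp} with $c_k>1/2$ is the stable null
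space property of any matrix whose kernel is $\ran X$. It leads to error
bounds by a well-known use of the triangle inequality; see \cite{CDD} and
\cite[Section~4.2]{FR}, and, for regression, \cite[Lemma~3.3]{FB}, which
builds on \cite{He}, and \cite[inequality~(5)]{KP}. With $h=X(f_1-f_n)$,
the argument reads
\[
0\geq\|\bar b+e-h\|_1-\|\bar b+e\|_1
\geq\|h\|_{1,S}-2\|\bar b\|_{1,S}-\|h\|_{1,M},
\]
so that
\begin{equation}\label{E:classical}
(2c_k-1)\|X(f_1-f_n)\|_1\leq2\|\bar b\|_{1,S}.
\end{equation}
Since $\hat g$ is an $\ell_1$ estimator for the data $y-\hat b$, the same
computation bounds $(2c_k-1)\|X(\hat g-f_n)\|_1$ by $2\|w\|_{1,S}$.

Now $\|w\|_{2,S}^2\leq\|w\|_{1,S}\|w\|_{\infty,S}$. Hence the content of
\eqref{E:claimed} beyond this known bound is a saving of up to a factor
$2$ when the numbers $|w_i|$, $i\in S$, are uneven. The next section shows
that unevenness guarantees no such saving.

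\section{Failure of the stated bound in the presence of one outlier}
\label{S:counter}
We begin with a numerical instance. Take $n=13$, $p=1$, $f=0$,
$\sigma=12$, and
\begin{align*}
X&=(2,\,2,\,1,\,1,\,1,\,1,\,1,\ldots,1)^\top,\\
z&=(8,\,12,\,11,\,11,\,11,\,11,\,-12,\ldots,-12)^\top,\\
e&=(8,\,0,\,0,\,0,\,0,\,0,\,0,\ldots,0)^\top,
\end{align*}
where the last block of each vector has seven entries. Since
$X^\top z=16+24+44-84=0$, we have $f_n=0$ and $\bar b=z$. Put
\[
\hat g=1,\qquad
\hat b=(12,\,10,\,10,\,10,\,10,\,10,\,-12,\ldots,-12)^\top .
\]
Then $X^\top\hat b=0$ and $s=(2,0,0,0,0,0,-1,\ldots,-1)^\top$. By
Lemma~\ref{L:opt}, this pair is the unique solution to \eqref{P:main}. We
have $\|X(\hat g-f_n)\|_1=15$ and $c_1=13/15$, and the nonzero entries of
$w$ on $S$ are $2,1,1,1,1$. Inequality \eqref{E:claimed} therefore reads
$11\leq6+8/2=10$, which is false.

This is the case $L=2$ of the following family.

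\begin{proposition}\label{Pr:counter}
Let $\sigma>0$ and let $L\geq2$ be an integer. There is an instance of
\eqref{E:model} with $p=1$ and $k=1\leq m(X)$ for which \eqref{P:main} has
a unique solution, and this solution satisfies
\begin{equation}\label{E:values}
\begin{gathered}
(2c_1-1)\|X(\hat g-f_n)\|_1=2L^2+2L-1,\\
\|w\|_{1,S}=L^2+L,\qquad
\frac{\|w\|_{2,S}^2}{\|w\|_{\infty,S}}=2L,
\end{gathered}
\end{equation}
as well as $\langle\hat b,w\rangle_S/\sigma=L^2+L-1$. For the same $X$ and
$e$, there is also an instance with a unique $\ell_1$ estimator $f_1$ for
which \eqref{E:values} holds with $(f_1,\bar b)$ in place of $(\hat g,w)$.
\end{proposition}

\begin{proof}
Let $\theta=1-1/(L^2+L)$. Define the column $X$ and the vectors $u,w,e,s$
by the table
\[
\begin{array}{c|ccccc}
\text{number of rows}&x_i&u_i&w_i&e_i&s_i\\ \hline
1&L&1&-2L&4L&L\\
1&L&\theta&L&0&0\\
L^2&1&\theta&1&0&0\\
L^2+2L-1&1&-1&0&0&-1
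\end{array}
\]
Then $s=e+w-X$, $u_is_i=|s_i|$ for all $i$, and
\[
X^\top u=L+\theta(L+L^2)-(L^2+2L-1)=0,\qquad
X^\top w=-2L^2+L^2+L^2=0 .
\]
Take $f=0$ and $z=\sigma u+w$, so that $f_n=0$ and $\bar b=z$. The pair
$(\hat g,\hat b)=(1,\sigma u)$ has $y-X\hat g-\hat b=s$ and
$\bar b-\hat b=w$, and it satisfies \eqref{E:opt}. It is the only solution,
because $|\hat b_2|<\sigma$ and $x_2\neq0$. Since $\|X\|_1=2L^2+4L-1$ and
$c_1=1-L/\|X\|_1>1/2$, we get $(2c_1-1)\|X\|_1=2L^2+2L-1$. The other
values are read from the table.

For the $\ell_1$ estimator take instead $z=w$, so that $f_n=0$,
$\bar b=w$, and $y=X+s$. For every $g\in\RR$,
\[
\|y-Xg\|_1\geq u^\top(y-Xg)=\|s\|_1=\|y-X\|_1 .
\]
As $|u_2|<1$, equality requires the second residual $L-Lg$ to vanish.
Hence $f_1=1$ is the only minimizer, and the values are as before.
\end{proof}

Since $2L^2+2L-1>L^2+3L$ for $L\geq2$, Proposition~\ref{Pr:counter}
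disproves Theorems~4.5 and~3.4(ii) of \cite{FB}.

\begin{remark}
\rm For $\sigma\geq L^3+L^2$ the first instance has
$\|\bar b\|_\infty\leq\sigma$. Thus \eqref{E:claimed} is not restored by
requiring the noise to stay within the threshold.
\end{remark}

\section{A sharp error bound for the $\ell_1\square\ell_2$ estimator}
\label{S:main}
We now prove \eqref{E:correct}. The idea is to move $\hat g$ towards $f_n$
and, at the same rate, to move $\hat b$ towards $\bar b$ on the
uncontaminated observations only. The residuals of those observations
then all shrink by a common factor.

\begin{theorem}\label{Th:main}
In the model \eqref{E:model}, assume that $k\leq m(X)$. Let
$(\hat g,\hat b)$ be any solution to \eqref{P:main} and set
$w=\bar b-\hat b$. Then
\[
\|X(\hat g-f_n)\|_1\leq\frac{1}{2c_k-1}
\left(\|w\|_{1,S}+\frac{\langle\hat b,w\rangle_S}{\sigma}\right)
\leq\frac{2\|w\|_{1,S}}{2c_k-1}.
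\]
\end{theorem}

\begin{proof}
Let $h=X(\hat g-f_n)$ and $s=y-X\hat g-\hat b$. By \eqref{E:centered},
$s=w-h$ on $S$. For $0<t<1$ put
\[
g_t=\hat g+t(f_n-\hat g),\qquad b_t=\hat b+tw_S .
\]
The residual $y-Xg_t-b_t$ equals $(1-t)s$ on $S$ and $s+th$ on $M$. Hence
\[
0\leq\frac{\psi(g_t,b_t)-\psi(\hat g,\hat b)}{t}
\leq\sigma\big(\|h\|_{1,M}-\|s\|_{1,S}\big)
+\langle\hat b,w\rangle_S+\frac t2\|w\|_{2,S}^2 .
\]
Letting $t\downarrow0$, and using \eqref{E:nsp} and
$\|h\|_{1,S}\leq\|w\|_{1,S}+\|s\|_{1,S}$, we obtain
\[
(2c_k-1)\|h\|_1\leq\|w\|_{1,S}+\|s\|_{1,S}-\|h\|_{1,M}
\leq\|w\|_{1,S}+\frac{\langle\hat b,w\rangle_S}{\sigma}.
\]
The second inequality of the theorem follows from
$\|\hat b\|_\infty\leq\sigma$. Indeed, if $|\hat b_i|>\sigma$, replacing
$\hat b_i$ by $\sigma\sign(\hat b_i)$ would lower $\psi$ by at least
$\frac12(|\hat b_i|-\sigma)^2$.
\end{proof}

The first inequality is an equality in Proposition~\ref{Pr:counter}, for
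all $L$ and $\sigma$. We can also determine exactly which bounds of the
form \eqref{E:claimed} are true.

\begin{corollary}\label{C:best}
Let $\alpha,\beta\geq0$. The inequality
\[
(2c_k-1)\|X(\hat g-f_n)\|_1\leq
\alpha\|w\|_{1,S}+\beta\,\frac{\|w\|_{2,S}^2}{\|w\|_{\infty,S}}
\]
holds in all instances with $k\leq m(X)$ and $w_S\neq0$ if and only if
$\alpha\geq2$. In particular, $2$ is the least factor on the right-hand
side of \eqref{E:claimed} that makes it valid.
\end{corollary}

\begin{proof}
Theorem~\ref{Th:main} gives sufficiency. Conversely,
Proposition~\ref{Pr:counter} requires
$2L^2+2L-1\leq\alpha(L^2+L)+2\beta L$ for all integers $L\geq2$, and so
$\alpha\geq2$.
\end{proof}

In \cite[Corollary~4.6]{FB}, inequality \eqref{E:claimed} is used to bound
$(2c_k-1)\|X(\hat g-f_n)\|_1$ by $2\|\bar b\|_1+2n\sigma$, and hence to
bound the breakdown point from below. Theorem~\ref{Th:main} gives a
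stronger estimate, which reduces to the bound in \eqref{E:classical} as
$\sigma\downarrow0$.

\begin{corollary}\label{C:rbp}
Under the hypotheses of Theorem~\ref{Th:main},
\[
(2c_k-1)\|X(\hat g-f_n)\|_1\leq2\|\bar b\|_{1,S}+\frac{(n-k)\sigma}{4}.
\]
Consequently $\hat g$ stays bounded under arbitrary changes of at most
$m(X)$ responses.
\end{corollary}

\begin{proof}
For $i\in S$ choose $\epsilon\in\{-1,1\}$ with $|w_i|=\epsilon w_i$, and
let $v=\epsilon\hat b_i/\sigma\in[-1,1]$. Since $-v(1+v)\leq1/4$,
\[
|w_i|+\frac{\hat b_iw_i}{\sigma}=(1+v)(\epsilon\bar b_i-\sigma v)
\leq2|\bar b_i|+\frac\sigma4 .
\]
Sum over $S$ and apply Theorem~\ref{Th:main}. The bound depends on $e$
only through its support, and $X$ is injective, so the last assertion
follows.
\end{proof}

The purpose of \eqref{E:claimed} was to show that the variable $b$ improves
the response to noise. Our last result is a valid statement of this kind.

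\begin{corollary}\label{C:small}
Under the hypotheses of Theorem~\ref{Th:main}, if
$\|\bar b\|_\infty\leq\sigma$, then
\[
\|X(\hat g-f_n)\|_1\leq\frac{8\sigma(n-k)(1-c_k)}{(2c_k-1)^2}.
\]
\end{corollary}

\begin{proof}
Let $h$ and $s$ be as in the proof of Theorem~\ref{Th:main}. By
\eqref{E:opt} we have $w^\top h=0$, $\|w\|_\infty\leq2\sigma$, and
$w_is_i=\bar b_is_i-\sigma|s_i|\leq0$ for all $i$. Together with
\eqref{E:nsp}, this gives
\[
\|w\|_{2,S}^2\leq\langle w,w-s\rangle_S=\langle w,h\rangle_S
=-\langle w,h\rangle_M\leq2\sigma(1-c_k)\|h\|_1 .
\]
By Theorem~\ref{Th:main} and the Cauchy--Schwarz inequality,
\[
(2c_k-1)^2\|h\|_1^2\leq4(n-k)\|w\|_{2,S}^2
\leq8\sigma(n-k)(1-c_k)\|h\|_1,
\]
and the claim follows.
\end{proof}

Since $c_0=1$, this bound vanishes when there are no outliers, and we
recover the identity $\hat g=f_n$ of \cite[Proposition~4.4]{FB}. The
$\ell_1$ estimator admits no such bound, because a sample median need not
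equal the sample mean.

\section{Conclusions}\label{S:conclusions}
The error bounds in Theorems~3.4(ii) and~4.5 of \cite{FB} are false, by a
factor that can be arbitrarily close to $2$ but cannot exceed it. For the
$\ell_1\square\ell_2$ estimator, replacing the quotient of norms by
$\langle\hat b,w\rangle_S/\sigma$ gives a correct and attained bound under
unchanged hypotheses. Its proof needs only one perturbation of the
minimizer and the triangle inequality. The conclusions that the estimator
withstands $m(X)$ outliers, and that it agrees with least squares for small
noise without outliers, both follow from it.

\section*{Appendix}
Both bounds in \cite{FB} are derived from Lemma~7.1 of that paper. For
$k\leq m(X)$ and $b_S\neq0$, the lemma asserts that
\begin{equation}\label{E:falselemma}
\max\big\{d^\top(e+b)\mid X^\top d=0,\ \|d\|_\infty\leq\sigma\big\}
\leq\sigma\|e+b\|_{1,M}+\sigma\frac{\|b\|_{2,S}^2}{\|b\|_{\infty,S}}.
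\end{equation}
Its proof takes the maximum of $d^\top b_S$ over the cube
$\|d\|_\infty\leq\sigma$ to be the value at
$d=\sigma b_S/\|b_S\|_\infty$. The maximum is attained at
$d=\sigma\sign(b_S)$ and equals $\sigma\|b\|_{1,S}$, which is larger unless
the nonzero entries of $b_S$ have a common modulus. The statement
\eqref{E:falselemma} fails as well. With the table in the proof of
Proposition~\ref{Pr:counter} and $b=w$, the feasible vector $d=\sigma u$
gives $d^\top(e+b)=\sigma(L^2+3L-1)$, whereas the right-hand side is
$4\sigma L$.

\begin{thebibliography}{10}

\bibitem{CR}
{\sc E.~J. Cand\`es and P.~A. Randall}, {\em Highly robust error correction
by convex programming}, IEEE Trans. Inform. Theory, 54 (2008),
pp.~2829--2840.

\bibitem{CT}
{\sc E.~J. Cand\`es and T.~Tao}, {\em Decoding by linear programming}, IEEE
Trans. Inform. Theory, 51 (2005), pp.~4203--4215.

\bibitem{CDD}
{\sc A.~Cohen, W.~Dahmen, and R.~DeVore}, {\em Compressed sensing and best
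$k$-term approximation}, J. Amer. Math. Soc., 22 (2009), pp.~211--231.

\bibitem{Flores}
{\sc S.~Flores}, {\em Sharp non-asymptotic performance bounds for $\ell_1$
and Huber robust regression estimators}, TEST, 24 (2015), pp.~796--812.

\bibitem{FB}
{\sc S.~Flores and L.~M. Brice\~no-Arias}, {\em Regularization of $\ell_1$
minimization for dealing with outliers and noise in Statistics and Signal
Recovery}, arXiv:1310.7637, 2013.

\bibitem{FR}
{\sc S.~Foucart and H.~Rauhut}, {\em A Mathematical Introduction to
Compressive Sensing}, Birkh\"auser, New York, 2013.

\bibitem{He}
{\sc X.~He, J.~Jure\v{c}kov\'a, R.~Koenker, and S.~Portnoy}, {\em Tail
behavior of regression estimators and their breakdown points},
Econometrica, 58 (1990), pp.~1195--1214.

\bibitem{Huber}
{\sc P.~J. Huber}, {\em Robust regression: Asymptotics, conjectures and
Monte Carlo}, Ann. Statist., 1 (1973), pp.~799--821.

\bibitem{KP}
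{\sc S.~Karmalkar and E.~Price}, {\em Compressed sensing with adversarial
sparse noise via L1 regression}, arXiv:1809.08055, 2018.

\bibitem{MM}
{\sc I.~Mizera and C.~H. M\"uller}, {\em Breakdown points and variation
exponents of robust M-estimators in linear models}, Ann. Statist., 27
(1999), pp.~1164--1177.

\end{thebibliography}
\end{document}
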